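\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{clm}{Claim}
\numberwithin{equation}{section}
\newcommand{\opt}{\text{\sc opt}}

\begin{document}

\title{\bf How Many Prices Does a Seller Need in Social Networks\\ with Negative Externalities?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts a sequence of prices to $n$ impatient consumers in a social network. Each consumer values the product at the number of her neighbors who do not yet own it. This is the pricing model of Cao, Chen, Hu and Wang with unit weights and zero intrinsic values. We ask how many prices the seller must post in order to earn a given share of the optimal revenue.

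For $k=o(\log n)$, the worst-case ratio between the optimal revenue and the best revenue from $k$ prices is $(1+o(1))\frac{\ln n}{k+1}$. For a single price it is $\frac12\ln n+O(1)$; it was previously located only between order $\ln\ln n$ and $1+\ln n$. In the worst case, a fixed positive share below $1/2$ takes $\Theta(\log n)$ prices, whereas a fixed share above $6/7$ takes $\Theta(n)$ prices on general networks and $\Theta(\sqrt n)$ prices on trees. The construction behind these last bounds also shows that optimal pricing on unweighted trees is NP-hard to approximate within any constant factor below $7/6$.
\end{abstract}

\section{Introduction}

A fashionable product is worth less to a consumer once her friends own it. Its seller therefore faces a demand curve that moves with every sale. Marking the price down slowly lets her charge the keenest consumers the most, but each of these sales erodes the values of those who are still waiting. Markdowns also take time, and a selling season has room for only so many of them.

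\paragraph{Pricing with a bounded number of prices.}
Cao, Chen, Hu and Wang \cite{cchw} modeled this situation as \emph{pricing with negative externalities and complete information} (PNC). They compared two extremes: \emph{single pricing}, with one price, and \emph{iterative pricing}, with arbitrarily many. We study the range in between. How many prices secure a given share of the optimal revenue?

Without externalities the question is easy. Round the consumers' values down to powers of $1+\epsilon$ and discard those that are negligible next to the largest. The resulting $O_\epsilon(\log n)$ prices are nearly optimal. With negative externalities rounding is not harmless, because it changes who buys before whom. We show that the omission of one price from a very long sequence can cost a seventh of the revenue.

\paragraph{Contributions.}
All our results concern unweighted networks with at most $n$ nodes and zero intrinsic values. The first two show that nearly optimal pricing is long and hard to find.
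\begin{itemize}
\item To guarantee any fixed share above $6/7$, the seller needs $\Theta(n)$ prices on general networks and $\Theta(\sqrt n)$ prices on trees (Theorem~\ref{th:length}). Up to a constant factor, this is as many as exact optimality needs.
\item On trees, the optimal revenue is NP-hard to approximate within $7/6-\epsilon$ for every fixed $\epsilon>0$ (Theorem~\ref{th:hard}). In particular, there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{itemize}
For short sequences we determine the worst-case loss, including its leading constant.
\begin{itemize}
\item The worst-case ratio of optimal iterative pricing to the best single price lies between $\frac12\ln n-2$ and $\frac12\ln n+1$ (Theorem~\ref{th:single}).
\item For $k=o(\log n)$ prices, the worst-case ratio is $(1+o(1))\frac{\ln n}{k+1}$ (Theorem~\ref{th:k}). Any fixed positive share below $1/2$ takes $\Theta(\log n)$ prices (Corollary~\ref{cor:log}).
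\item On forests, $o(\log n)$ prices have asymptotically the same worst-case ratio as one price, namely $3/2$ (Theorem~\ref{th:forest}).
\end{itemize}
The denominator $k+1$ is a feature of the network. For consumers with values $1,1/2,\ldots,1/n$ and no links, $k$ prices earn at most $k$ out of about $\ln n$. When all value comes from unweighted links, the seller in effect gets one price for free.

\paragraph{Related work.}
The closest work is \cite{cchw}, whose bounds we quote from the arXiv version. It proves that exact optimization is NP-hard on unweighted trees and gives a greedy 2-approximation. For single pricing on unweighted networks, it proves the tight ratio $3/2$ on forests, and places the general ratio between order $\ln\ln n$ and $1+\ln n$. Its authors also observe that optimal sequences do not have bounded length, and ask for better bounds on approximability. We know of no earlier lower bound on the length of approximately optimal sequences in this model, and of no earlier constant-factor hardness for trees. From \cite{cchw} we borrow the idea of encoding a binary choice in whether a particular price is posted. Our Example~\ref{ex:one} refines their disjoint cliques, and Theorem~\ref{th:forest} uses their spiders. Simulating logic by degree-based vertex removal is an older idea; see \cite{greenlaw}.

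Revenue maximization on social networks with positive externalities was studied by Hartline et al.\ \cite{hms}, and with a limited number of public prices by Akhlaghpour et al.\ \cite{akh}. Bhattacharya et al.\ \cite{bkmx} treat negative externalities with strategic buyers and static prices.

Drawing a price at random on a logarithmic scale is a standard technique \cite{bbm}. Balcan and Constantin \cite{bc} showed, for a broad class of combinatorial valuations, that $k$ random decreasing prices improve the logarithmic ratio by a factor of order $k$. Their extension to externalities concerns positive influence. Jin and Li \cite{jl} bound the loss from using few price levels when independent buyers compete for limited stock. We use random logarithmic prices too. The additional work lies in controlling the damage that early sales do to later ones.

\medskip
Section~\ref{sec:model} fixes the model. Section~\ref{sec:long} treats nearly optimal pricing, first its length and then its complexity. Section~\ref{sec:short} treats short sequences, and Section~\ref{sec:end} lists what remains open.

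\section{The model}\label{sec:model}

Let $G=(V,E)$ be a simple graph with at most $n$ nodes and $m\ge1$ links, and let $d(v)$ be the degree of $v$. The nodes are the consumers. A consumer who has not bought the product is \emph{unsold}, and her \emph{value} is her number of unsold neighbors. The seller posts nonnegative prices $p_1,p_2,\ldots$, one per round. In round $r$, all unsold consumers whose value at the start of the round is at least $p_r$ buy simultaneously, and each pays $p_r$.

We write $\opt(G)$ for the maximum revenue, and $\opt_k(G)$ for the maximum revenue from at most $k$ prices. A consumer never buys at a price above her degree. In the analysis we append a final price $0$, which is not counted, so that everyone buys in some round.

\begin{observation}\label{ob:int}
Rounding a price up to an integer changes no decision, and a price that is at least an earlier price sells nothing. So, for upper bounds on revenue, we may assume that prices are strictly decreasing integers.
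\end{observation}

\begin{observation}\label{ob:basic}
The following hold; the first is from \cite{cchw}.
\begin{enumerate}
\item[(i)] Posting $n-1,n-2,\ldots,1$ earns at least $m$, and $m\le\opt(G)\le2m$.
\item[(ii)] For $\epsilon\in(0,1)$, some sequence of $O(\epsilon^{-1}\log n)$ prices earns at least $\opt(G)/(2+2\epsilon)$.
\item[(iii)] Some optimal sequence has fewer than $\min\{n,2\sqrt m\}$ prices.
\end{enumerate}
\end{observation}

Indeed, each link counts toward the value, at the time of purchase, of whichever end buys first. So these values sum to at least $m$, and at most $2m$. In (i) every buyer pays her value. For (ii), post the powers of $1+\epsilon$ from above $n$ down to $1$; every buyer then pays at least her value divided by $1+\epsilon$. For (iii), keep only the positive prices that make a sale. If there are $\tau$ of them, they are distinct integers below $n$, and $\tau(\tau+1)/2\le2m$.

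\section{Nearly optimal iterative pricing}\label{sec:long}

Throughout this section prices are strictly decreasing integers.

\subsection{Construction}

Our networks have two parts. The \emph{market} holds almost all the revenue. It contains two groups of hubs of equal degree, and the seller would like to sell to one group while the other waits. Two \emph{rails} lead down to the hubs and provide her only means of separating the groups.

\paragraph{The market.}
Let $t,M,h$ be positive integers such that $2t<M$ and $t$ divides both $M$ and $h$. Put $Z=hM$. There are two sets $A_0,B_0$ of $h$ \emph{hubs} each, and five \emph{layers} $U,W_1,W_2,W_3,W_4$ of $Z/t$ nodes each.
\begin{itemize}
\item $A_0$ is joined to $U$, and $B_0$ to $W_1$, by disjoint copies of $K_{t,M}$. Each hub thus has $M$ neighbors in its layer, and each node of $U\cup W_1$ is adjacent to $t$ hubs.
\item For $i=1,2,3$, layer $W_i$ is joined to $W_{i+1}$ by a $t$-regular bipartite graph.
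\end{itemize}
Layer nodes have no other neighbors. So the nodes of $U$ and $W_4$ have degree $t$, and those of $W_1,W_2,W_3$ have degree $2t$. For $t=1$, the market consists of $h$ stars and $h$ spiders whose legs have four nodes.

\paragraph{The rails.}
Let $L\ge3$ be odd, and put $d_j=M+1+j$. There are further disjoint node sets $A_1,\ldots,A_L$ and $B_1,\ldots,B_L$, with $A_L=\{a\}$ and $B_L=\{b\}$. For $0\le j<L$, each node of $A_j$ has exactly one neighbor in $A_{j+1}$, its \emph{parent}, and likewise for $B_j$. The network may contain other nodes, provided that the following condition holds.
\begin{quote}
(R) For $0\le j<L$, every node of $A_j\cup B_j$ has degree $d_j$, and all its neighbors other than its parent have degree less than $d_j$.
\end{quote}

Fix a pricing sequence. Let $r_j$ be the first round with price at most $d_j$. Let $\alpha_L$ and $\beta_L$ be the rounds in which $a$ and $b$ buy.

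\begin{lemma}\label{lem:step}
For $0\le j<L$, all nodes of $A_j$ buy in the same round $\alpha_j$, where
\begin{equation}\label{eq:step}
\alpha_j=\begin{cases}r_j+1&\text{if $p_{r_j}=d_j$ and $\alpha_{j+1}<r_j$,}\\ r_j&\text{otherwise.}\end{cases}
\end{equation}
All nodes of $B_j$ buy in the same round $\beta_j$, given by the same rule with $\beta_{j+1}$ in place of $\alpha_{j+1}$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. Let $v\in A_j$. By (R), at the start of round $r_j$ the node $v$ is unsold, and so are all its neighbors except possibly its parent. Its value is therefore $d_j-1$ if $\alpha_{j+1}<r_j$, and $d_j$ otherwise. So $v$ buys in round $r_j$ except in the first case of (\ref{eq:step}). In that case none of its other neighbors buys at price $d_j$, and $v$ still has value $d_j-1\ge p_{r_j+1}$ in the next round. The proof for $B_j$ is identical.
\end{proof}

\begin{lemma}\label{lem:rail}
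\begin{enumerate}
\item[(i)] If $\alpha_j\ge\beta_j$ for some even $j$, or $\alpha_j=\beta_j$ for some $j$, then $\alpha_0\ge\beta_0$.
\item[(ii)] If one of $d_0,\ldots,d_{L-1}$ is not posted, then $\alpha_0\ge\beta_0$.
\item[(iii)] If $d_0,\ldots,d_{L-1}$ are all posted and $\beta_L<r_{L-1}\le\alpha_L$, then $A_0$ buys at price $d_0$ and $B_0$ buys in the next round.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:step}), $\alpha_{j+1}\le\beta_{j+1}$ implies $\alpha_j\ge\beta_j$, and $\alpha_{j+1}\ge\beta_{j+1}$ implies $\alpha_j\le\beta_j$. This gives (i). If $d_j$ is not posted then $\alpha_j=\beta_j=r_j$, which gives (ii).

For (iii), suppose that exactly one rail has its level $j+1$ sold before round $r_j$. Level $j$ of that rail buys in round $r_j+1$, and level $j$ of the other rail buys in round $r_j$. If $j\ge1$ then $r_{j-1}=r_j+1$, so the same situation recurs one level down with the rails exchanged. Rail $B$ is ahead at level $L$, and $L$ is odd. Hence rail $A$ is ahead at level $0$.
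\end{proof}

\begin{lemma}\label{lem:market}
\begin{enumerate}
\item[(i)] If $\alpha_0\ge\beta_0$, then the market pays at most $6Z+4ht$.
\item[(ii)] If $A_0$ buys at price $d_0$, the next price is $2t$, and $B_0$ is then unsold, the market pays at least $7Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each group of hubs buys together. By regularity, so does each layer. In (ii), $A_0$ pays $h(M+1)\ge Z$, and then each of $W_1,W_2,W_3$ pays $(Z/t)\cdot2t=2Z$.

For (i), let $r$ be the first round with $p_r\le2t$. No layer buys before round $r$. The hubs buy no later than round $r$, since until then their values are at least $M$.

\emph{Case 1: $\beta_0<r$.} The group $B_0$ pays at most $Z+h$. In round $r$ the values in $W_1,\ldots,W_4$ are $t,2t,2t,t$. If $p_r>t$, then $W_2$ and $W_3$ buy, leaving $W_1$ and $W_4$ with value $0$. If $p_r\le t$, all four layers buy. Either way they pay at most $4Z$. If $\alpha_0<r$, then $A_0$ pays at most $Z+h$ and $U$ pays nothing. If $\alpha_0=r$, then $A_0$ pays at most $2ht$ and $U$ at most $Z$. The total is at most $6Z+h+2ht$.

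\emph{Case 2: $\beta_0=r$.} Then $\alpha_0=r$ as well, and the hubs pay at most $4ht$. If $p_r>t$, then $W_1,W_2,W_3$ pay at most $6Z$, and $U$ and $W_4$ are left with value $0$. If $p_r\le t$, the five layers pay at most $5Z$.
\end{proof}

\subsection{The length of nearly optimal sequences}

\begin{theorem}\label{th:length}
For every $\epsilon>0$ there is $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Some tree $G$ with at most $n$ nodes has $\opt_k(G)\le(6/7+\epsilon)\opt(G)$ for all $k\le c\sqrt n$.
\item[(ii)] Some network $G$ with at most $n$ nodes has $\opt_k(G)\le(6/7+\epsilon)\opt(G)$ for all $k\le cn$.
\end{enumerate}
Consequently, for fixed $f\in(6/7,1]$, the least number of prices that guarantees a share $f$ of the optimal revenue is $\Theta(\sqrt n)$ on trees and $\Theta(n)$ on general networks.
\end{theorem}

\begin{proof}
Fix an integer $q\ge\max\{3,2/\epsilon\}$, and let $M$ be a large multiple of $q$. Take $h=M$, so that $Z=M^2$, and let $L$ be the largest odd integer not exceeding $M/q$. For $1\le j\le L$, let each of $A_j$ and $B_j$ be a single node. We add \emph{padding} neighbors to these $2L$ nodes until level $j<L$ has degree $d_j$, node $a$ has degree $d_{L-1}$, and node $b$ has degree $d_L$. These degrees are at most $2M$.
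\begin{itemize}
\item For (i), take $t=1$. One padding node is adjacent to both $a$ and $b$, and all the others are leaves. The result is a tree with $O(M^2)$ nodes.
\item For (ii), take $t=M/q$, and draw all padding neighbors from a common pool of $2M$ nodes. Pool nodes have degree at most $2L<M$. The network has $O(qM)$ nodes.
\end{itemize}
Condition (R) holds in both cases.

Post $d_L,d_{L-1},\ldots,d_0,2t$. Node $b$ buys in the first round and $a$ does not. Lemmas~\ref{lem:rail}(iii) and~\ref{lem:market}(ii) give $\opt(G)\ge7M^2$.

A sequence of fewer than $L$ prices omits one of $d_0,\ldots,d_{L-1}$. By Lemmas~\ref{lem:rail}(ii) and~\ref{lem:market}(i), it earns at most $6M^2+4Mt$ from the market. The remaining rail nodes have total degree at most $4LM$, and so do the padding nodes. As $t,L\le M/q$, the revenue is at most
\[
6M^2+4Mt+8LM\le(6+12/q)M^2\le(6/7+\epsilon)\opt(G).
\]
Taking $M$ as large as $n$ allows proves (i) and (ii). The matching upper bounds are Observation~\ref{ob:basic}(iii).
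\end{proof}

\begin{remark}
One consumer can matter as much as one price. Build the tree above with $L=3$ instead, so that $\opt(G)\ge7M^2$, and attach one more leaf to $a$. Now $a$ and $b$ both have degree $d_L$, and their neighbors have smaller degree. So $\alpha_L=\beta_L$ for every sequence, and the optimum is at most $6M^2+O(M)$. A single new consumer has destroyed a $1/7-o(1)$ share of the optimal revenue.
\end{remark}

\subsection{NP-hardness of approximation on trees}

We now place a gadget above the rails, so that putting $b$ ahead of $a$ requires solving an NP-hard problem.

\begin{theorem}\label{th:hard}
For every fixed $\epsilon>0$, it is NP-hard to approximate the optimal revenue of the PNC model within a factor $7/6-\epsilon$, even on unweighted trees with zero intrinsic values.
\end{theorem}

\begin{proof}
Assume $\epsilon<1$. We reduce from the NP-complete problem \cite{karp} of deciding whether a graph $\Gamma$ on $\{1,\ldots,N\}$ has an independent set of size $\kappa$, where $1\le\kappa\le N$. Write $i\sim j$ for adjacency in $\Gamma$. Let $M=\lceil CN/\epsilon\rceil$ for a sufficiently large absolute constant $C$. Put $Q=2M$ and $S_i=3M+i$.

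Take $t=1$ and $L=3$. Each of $a$ and $b$ has $M-N$ children at level $2$. Each node at level $2$ has $M+2$ children at level $1$, and each node at level $1$ has $M+1$ hubs as children. Thus (R) holds, $h=(M-N)(M+2)(M+1)$, and $Z\ge M^4/2$. Join $a$ and $b$ through a new node of degree $2$. Add leaves until $a$ has $d_2$ neighbors and $b$ has $d_2-\kappa+1$ neighbors. Finally, attach the following rooted trees, using a fresh copy of a switch wherever one is called for.
\begin{itemize}
\item A \emph{switch of type $i$} has a root with $S_i-1$ children, each of which has $S_i$ leaves. Once it is attached, its root has degree $S_i$ and the children have degree $S_i+1$.
\item For each $i$, a \emph{gate} $y_i$ is attached to $b$. It has $Q-1$ children called \emph{keys}, and one switch of type $j$ for each $j\sim i$. Each key has $Q-1$ leaves and one switch of type $i$.
\item For each $i$, a \emph{dummy} $z_i$ is attached to $a$. It has $Q-1$ leaves, and one switch of type $j$ for each $j\sim i$.
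\end{itemize}
The result is a tree $G$ of polynomial size. Nodes $a$ and $b$ have degree less than $Q$. Gates, keys and dummies have degree less than $3M$. Each switch has $O(M^2)$ nodes and there are $O(NM)$ switches, so the nodes outside the market have total degree $O(NM^3)$. By the choice of $C$, this total plus $4h$ is at most $\epsilon Z$.

\begin{clm}\label{cl:switch}
If $S_i+1$ is posted, then no switch root of type $i$ buys at a price above $1$. Otherwise all of them buy in the first round with price at most $S_i$.
\end{clm}

Consider the first round with price at most $S_i+1$. At its start, the whole switch and the node to which it is attached are unsold. If the price is $S_i+1$, the children buy and the root does not, so the value of the root drops to at most $1$. If the price is lower, the root buys. This proves the claim.

In a round $u$ preceded only by prices above $1$, we may therefore define $x_i(u)=1$ if the switch roots of type $i$ are unsold, and $x_i(u)=0$ if they are sold. Suppose that $a$, $b$, $y_i$, $z_i$ and the keys of $y_i$ are all unsold at the start of such a round. Then
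\begin{equation}\label{eq:gate}
\text{$y_i$ and $z_i$ both have value $Q+\sum_{j\sim i}x_j(u)$, and each key of $y_i$ has value $Q+x_i(u)$.}
\end{equation}

\begin{clm}\label{cl:yes}
If $\Gamma$ has an independent set $I$ of size $\kappa$, then $\opt(G)\ge7Z$.
\end{clm}

Post the prices $S_i+1$ for $i\in I$ in decreasing order, followed by
\[
3M,\quad Q+1,\quad Q,\quad d_3,\quad d_2,\quad d_1,\quad d_0,\quad 2.
\]
After price $3M$ we have $x_i=1$ exactly for $i\in I$. For $i\in I$, by (\ref{eq:gate}), the keys of $y_i$ buy at price $Q+1$ and $y_i$ does not. This leaves $y_i$ with value $1$. For $i\notin I$, the keys do not buy at price $Q+1$, so $y_i$ buys at price $Q+1$ or $Q$. Every dummy also buys at one of these two prices.

Now $b$ has value $(d_2-\kappa+1)+\kappa=d_3$, and $a$ has value $d_2$. So $b$ buys at price $d_3$ and $a$ does not. Lemmas~\ref{lem:rail}(iii) and~\ref{lem:market}(ii) prove the claim.

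\begin{clm}\label{cl:no}
If $\Gamma$ has no independent set of size $\kappa$, then $\opt(G)\le(6+\epsilon)Z$.
\end{clm}

Fix any sequence. We first show that $\beta_3<r_2$ implies $\alpha_3\le\beta_3$. Suppose that $b$ buys in a round $s<r_2$ and that $a$ is unsold at the start of that round. All prices up to round $s$ exceed $d_2$. Let $J$ be the set of indices $i$ such that, at the start of round $s$, the dummy $z_i$ is sold and the gate $y_i$ is unsold.

For $i\in J$, let $u<s$ be the first round in which $y_i$, $z_i$ or a key of $y_i$ buys. Then (\ref{eq:gate}) applies in round $u$. Since $y_i$ does not buy in that round, neither does $z_i$, so a key does. Hence
\[
Q+\sum_{j\sim i}x_j(u)<p_u\le Q+x_i(u).
\]
This forces $p_u=Q+1$, $x_i(u)=1$, and $x_j(u)=0$ for all $j\sim i$. Prices are distinct, so $u$ is the same round for all $i\in J$. It follows that $J$ is independent, and $|J|\le\kappa-1$.

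The neighbors of $a$ and $b$ other than gates and dummies have degree at most $d_2$, so they are unsold in round $s$. The value of $b$ in that round therefore exceeds the value of $a$ by at most $|J|-(\kappa-1)\le0$. So $a$ buys in round $s$ too, as required.

Thus $\beta_3<r_2$ implies $\alpha_3<r_2$, and (\ref{eq:step}) gives $\alpha_2\ge\beta_2$. By Lemmas~\ref{lem:rail}(i) and~\ref{lem:market}(i), the market pays at most $6Z+4h$. Adding the total degree of the other nodes proves the claim.

Since $7/(6+\epsilon)>7/6-\epsilon$, Claims~\ref{cl:yes} and~\ref{cl:no} prove the theorem.
\end{proof}

\section{Approximation by few prices}\label{sec:short}

Let $\rho_k(n)$ be the maximum of $\opt(G)/\opt_k(G)$ over networks with at most $n$ nodes. In this section we allow real prices, and write $H_s=\sum_{i=1}^s1/i$.

For the upper bounds we delete isolated nodes. Let $n_p$ be the number of nodes of degree at least $p$, so that $n_0\le n$ is the number of nodes. Put
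\[
R=\opt_1(G),\qquad D=\sqrt R,\qquad \ell=\ln(n_0/D).
\]
Price $1$ earns $n_0$, and no price earns more than $2m<n_0^2$. Hence
\begin{equation}\label{eq:basic}
n_0\le R,\qquad 0<\ell\le\tfrac12\ln n,\qquad n_p\le R/p\quad\text{for all }p>0.
\end{equation}

\subsection{Single pricing}

\begin{lemma}\label{lem:cap}
$\opt(G)\le\sum_{v\in V}\min\{d(v),D\}\le(1+\ell)R$.
\end{lemma}

\begin{proof}
Let $T$ be the set of nodes of degree greater than $D$. By (\ref{eq:basic}), $|T|\le D$. Fix a sequence, and let $T'\subseteq T$ consist of the nodes that pay more than $D$. They buy strictly before every node outside $T$. Let $e$ be the number of links between $T'$ and $V\setminus T$.

Each node of $T'$ has fewer than $D$ neighbors in $T$, so $T$ pays at most $|T|D+e$ in total. The nodes outside $T$ have lost these $e$ links before they buy, so they pay at most $\sum_{v\notin T}d(v)-e$. Adding gives the first inequality. For the second,
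\[
\sum_v\min\{d(v),D\}=\int_0^Dn_p\,dp\le\int_0^D\min\{n_0,R/p\}\,dp=(1+\ell)R.\qedhere
\]
\end{proof}

\begin{example}\label{ex:one}
For positive integers $X\ge2s$, the network $F_1(X,s)$ is a disjoint union of blocks indexed by $i=1,\ldots,\lfloor X/(2s)\rfloor$. Block $i$ is a regular bipartite graph with $s$ nodes on each side and degree $\min\{s,\lfloor X/(2si)\rfloor\}$.
\end{example}

This network has at most $X$ nodes. For each integer $p\in[1,s]$, exactly $2s\lfloor X/(2sp)\rfloor$ nodes have degree at least $p$. So no round of any sequence earns more than $X$, and prices above $s$ earn nothing. Posting every integer price makes each node pay its degree, which earns
\begin{equation}\label{eq:F1}
\sum_{p=1}^s2s\lfloor X/(2sp)\rfloor\ge XH_s-2s^2.
\end{equation}

\begin{theorem}\label{th:single}
For $n\ge4$, we have $\frac12\ln n-2\le\rho_1(n)\le\frac12\ln n+1$.
\end{theorem}

\begin{proof}
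The upper bound follows from Lemma~\ref{lem:cap} and (\ref{eq:basic}). For the lower bound, take $F_1(n,s)$ with $s=\lfloor\sqrt n\rfloor$. By (\ref{eq:F1}), its ratio is at least $H_s-2\ge\ln(s+1)-2\ge\frac12\ln n-2$.
\end{proof}

\subsection{The exact leading constant for $k$ prices}

\begin{theorem}\label{th:k}
If $k=k(n)\ge1$ and $k=o(\log n)$, then
\[
\rho_k(n)=(1+o(1))\,\frac{\ln n}{k+1}.
\]
\end{theorem}

We begin with the lower bound, which shows where the extra price comes from.

\begin{example}\label{ex:two}
For positive integers $X\ge s^2$, the network $F_2(X,s)$ has nodes $u_1,\ldots,u_s$ and $v_1,\ldots,v_X$. Its links are the pairs $u_iv_j$ with $ij\le X$.
\end{example}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:k}]
Put $X=\lfloor n/3\rfloor$ and $s=\lfloor\sqrt X/\ln X\rfloor$. Let $G$ be the disjoint union of $F_1(X,s)$ and $F_2(X,s)$, which has at most $n$ nodes. The second part has at least $XH_s-s$ links. By (\ref{eq:F1}) and Observation~\ref{ob:basic}(i), posting every integer price gives
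\begin{equation}\label{eq:low1}
\opt(G)\ge2XH_s-2s^2-s=(1-o(1))X\ln n.
\end{equation}

Note that $s\le d(u_i)\le X/i$ and $d(v_j)\le\min\{s,X/j\}$. A price $p>s$ sells only to nodes $u_i$, and to at most $X/p$ of them, so it earns at most $X$. The first price $p\le s$ sells to all the remaining $u_i$. It earns at most $s^2$ from them, at most $X$ from the $v_j$, and at most $X$ from $F_1$. Afterwards all values in $F_2$ are zero, and each further price earns at most $X$. Hence, for every $k$,
\begin{equation}\label{eq:low2}
\opt_k(G)\le(k+1)X+s^2=(k+1+o(1))X.
\end{equation}
Dividing (\ref{eq:low1}) by (\ref{eq:low2}) completes the proof.
\end{proof}

For the upper bound we need to know that a consumer keeps enough of her value until a suitable price arrives. Given $K>1$, let $g(v)$ be the number of neighbors $u$ of $v$ with $d(u)<Kd(v)$.

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(i)] If a price $p\in[d(v)/K,\,g(v)]$ is posted and all earlier prices are at least $K^2p$, then $v$ buys at price $p$.
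\item[(ii)] $\opt(G)\le\sum_vg(v)+2m/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), all earlier prices are at least $Kd(v)$. So $v$ and the neighbors counted by $g(v)$ are unsold when $p$ is posted.

For (ii), fix a sequence. Let $Y$ be the set of nodes $v$ that pay at most $d(v)/K$; together they pay at most $2m/K$. The other nodes pay at most the number of ordered adjacent pairs $(v,u)$ such that $v\notin Y$ and $u$ buys no earlier than $v$. If $d(u)<Kd(v)$, charge such a pair to the term $u$ of $g(v)$. Otherwise $u$ pays at most $d(v)\le d(u)/K$, so $u\in Y$, and we charge the pair to the term $v$ of $g(u)$. Charges of the first kind go to nodes outside $Y$, and charges of the second kind go to nodes in $Y$. So no term is charged twice.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:k}]
In each of two cases we give a random sequence of $k$ prices, whose expected revenue is at most $\opt_k(G)$. We use one elementary fact. If $\ln p$ is uniform on an interval of length $w$, and $I$ is an interval within the range of $p$, then
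\begin{equation}\label{eq:unif}
\mathbb E\bigl[p\cdot\mathbf 1_{\{p\in I\}}\bigr]=|I|/w.
\end{equation}
A consumer buys only once. So if each of several prices is certain to be paid by her whenever it falls in a given interval, we may add the corresponding expectations (\ref{eq:unif}). Empty intervals have length $0$.

\medskip\noindent\emph{Case 1: $k\ge(\ln n)^{1/3}$.}
Let $K=n^{1/(2k)}$, which tends to infinity. Draw $\theta$ uniformly from $[0,1]$, and post $n^{(i+\theta)/k}$ for $i=k-1,\ldots,0$. Consecutive prices have ratio $K^2$, and the ranges of the $k$ prices tile $[1,n]$. Apply Lemma~\ref{lem:g}(i) to the interval $[\max\{1,d(v)/K\},g(v)]$. It shows that $v$ pays at least $\frac{k}{\ln n}(g(v)-d(v)/K-1)$ in expectation. Summing over $v$ and using Lemma~\ref{lem:g}(ii),
\[
\opt_k(G)\ge\frac k{\ln n}\bigl(\opt(G)-4m/K-n_0\bigr).
\]
Since $m\le\opt(G)$ and $n_0\le\opt_k(G)$, we obtain
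\[
(1-4/K)\,\opt(G)\le\Bigl(\frac{\ln n}k+1\Bigr)\opt_k(G).
\]
This suffices, because $k$ is at least $(\ln n)^{1/3}$ and is $o(\log n)$.

\medskip\noindent\emph{Case 2: $k<(\ln n)^{1/3}$.}
Here the difference between $k$ and $k+1$ matters. We post two clusters of prices at mirror-image positions around $D$ on the logarithmic scale. The high cluster will sell to so few consumers that the first low price finds the demand at its level almost intact.

Let $K=\ln n$ and $\lambda=K^2$. Choose $j=\lfloor(k+1)/2\rfloor$ or $j=\lceil(k+1)/2\rceil$ by a fair coin, so that
\[
\mathbb E[j-1]=\mathbb E[k-j]=(k-1)/2.
\]
Independently, draw $\theta$ uniformly from $[0,\ell]$. Post
\begin{itemize}
\item the \emph{high prices} $De^{\theta}\lambda^i$ for $i=k-j,\ldots,1$, and then
\item the \emph{low prices} $De^{-\theta}\lambda^{-i}$ for $i=0,\ldots,j-1$.
\end{itemize}
Consecutive prices have ratio at least $K^2$. Given $j$, the logarithm of each price is uniform on an interval of length $\ell$. The range of every high price contains $[D\lambda^{k-1},n_0]$, and the range of every low price contains $[R/n_0,D\lambda^{-k}]$.

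Let $V^-$ be the set of nodes with $d(v)\le D\lambda^{-k}$, let $V^+$ be the set with $d(v)\ge D\lambda^k$, and let $V^0$ contain the rest. With $p'=D\lambda^{-k}$ and $p''=D\lambda^k$, (\ref{eq:basic}) gives
\begin{equation}\label{eq:mid}
\sum_{v\in V^0}d(v)\le p'n_{p'}+\int_{p'}^{p''}n_p\,dp\le\mu,\qquad\text{where }\mu=(1+4k\ln K)R.
\end{equation}
Put $\eta(v)=d(v)/K+R/n_0$, so that $\sum_v\eta(v)=2m/K+R$. We collect three kinds of expected payments.
\begin{enumerate}
\item[(a)] Let $v\in V^+$. The interval $[d(v)/K,g(v)]$ lies in the range of every high price. By Lemma~\ref{lem:g}(i), each of the $k-j$ high prices earns at least $(g(v)-\eta(v))/\ell$ from $v$.
\item[(b)] Let $v\in V^-$. The interval $[\max\{R/n_0,d(v)/K\},g(v)]$ lies in the range of every low price. So each of the $j-1$ low prices after the first earns at least $(g(v)-\eta(v))/\ell$ from $v$.
\item[(c)] Let $v\in V^-$, and consider the first low price $p=De^{-\theta}$. All earlier prices are at least $\lambda R/p$. By (\ref{eq:basic}), at most $p/\lambda$ consumers have bought so far, and $v$ is not among them. Thus $v$ has value at least $d(v)-p/\lambda$, and she buys whenever $p\le(1-1/K)d(v)$. Applying (\ref{eq:unif}) to $[R/n_0,(1-1/K)d(v)]$, this price earns at least $(d(v)-\eta(v))/\ell$ from $v$.
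\end{enumerate}
Summing these bounds and averaging over $j$ yields
\begin{equation}\label{eq:sum}
\ell\cdot\opt_k(G)\ge\sum_{v\in V^-}d(v)+\frac{k-1}2\sum_{v\notin V^0}g(v)-\frac{k+1}2\Bigl(\frac{2m}K+R\Bigr).
\end{equation}
By Lemma~\ref{lem:cap}, (\ref{eq:mid}) and $|V^+|D\le R$, the first sum is at least $\opt(G)-\mu-R$. By Lemma~\ref{lem:g}(ii) and (\ref{eq:mid}), the second sum is at least $\opt(G)-2m/K-\mu$. Therefore
\[
\ell\cdot\opt_k(G)\ge\frac{k+1}2\Bigl(\opt(G)-\frac{4m}K-\mu-2R\Bigr).
\]
Using $2\ell\le\ln n$, $m\le\opt(G)$ and $R\le\opt_k(G)$, we conclude that
\[
\Bigl(1-\frac4{\ln n}\Bigr)\opt(G)\le\Bigl(\frac{\ln n}{k+1}+3+4k\ln\ln n\Bigr)\opt_k(G).
\]
For $k<(\ln n)^{1/3}$, the last two terms in the parentheses are $o(\ln n/(k+1))$. This completes the proof.
\end{proof}

The bounds (\ref{eq:low1}) and (\ref{eq:low2}) hold for every $k$. Together with Observation~\ref{ob:basic}(ii), they give the counterpart of Theorem~\ref{th:length} for small shares.

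\begin{corollary}\label{cor:log}
For fixed $f\in(0,1/2)$, the least number of prices that guarantees a share $f$ of the optimal revenue on all networks with at most $n$ nodes is $\Theta(\log n)$.
\end{corollary}

\subsection{Forests}

On general networks, each of the first few prices improves the worst-case ratio by a constant factor. On forests this does not happen.

\begin{theorem}\label{th:forest}
If $k=k(n)\ge1$ and $k=o(\log n)$, then the maximum of $\opt(G)/\opt_k(G)$ over forests with at most $n$ nodes is $3/2-o(1)$.
\end{theorem}

\begin{proof}
Cao et al.\ \cite{cchw} proved that $\opt(G)\le\frac32\opt_1(G)$ for every unweighted forest with zero intrinsic values. For the lower bound, let $J=\lfloor\frac12\log_2n\rfloor$. For each $i=2,\ldots,J$, take $2^{J-i}$ spiders, each having a center and $2^i$ legs of two nodes. There are $\Lambda=(J-1)2^J$ legs and at most $3\Lambda$ nodes, which is at most $n$ for large $n$. Posting $2^J,2^{J-1},\ldots,4$ and then $1$ earns $3\Lambda$.

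Under any sequence the two nodes of a leg pay at most $2$ in total, because if the inner node pays more than $1$, the outer node is left with value $0$. A price $p$ earns at most $p\sum_{i:\,2^i\ge p}2^{J-i}\le2^{J+1}$ from the centers. Hence $\opt_k(G)\le2\Lambda+k2^{J+1}=(2+o(1))\Lambda$.
\end{proof}

\section{Conclusion}\label{sec:end}

In unweighted networks with zero intrinsic values, each of the first $o(\log n)$ prices adds about a $1/\ln n$ share to the seller's guarantee, except that the first adds twice as much. Logarithmically many prices bring her arbitrarily close to one half. Guaranteeing a fixed share above six sevenths takes a number of prices of the same order as exact optimality.

We have not determined the number of prices needed for shares between $1/2$ and $6/7$. It would be interesting to know whether there is one critical share at which this number jumps from logarithmic to linear, or whether intermediate growth rates occur. The approximability of unweighted trees also remains open between $7/6$ and $3/2$.

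\begin{thebibliography}{9}

\bibitem{akh}
H.~Akhlaghpour, M.~Ghodsi, N.~Haghpanah, V.~S. Mirrokni, H.~Mahini, and A.~Nikzad.
Optimal iterative pricing over social networks.
In \emph{Proceedings of WINE}, 2010.

\bibitem{bbm}
M.-F. Balcan, A.~Blum, and Y.~Mansour.
Item pricing for revenue maximization.
In \emph{Proceedings of ACM EC}, 2008.

\bibitem{bc}
M.-F. Balcan and F.~Constantin.
Sequential item pricing for unlimited supply.
In \emph{Proceedings of WINE}, 2010. arXiv:1009.4606.

\bibitem{bkmx}
S.~Bhattacharya, J.~Kulkarni, K.~Munagala, and X.~Xu.
On allocations with negative externalities.
In \emph{Proceedings of WINE}, 2011.

\bibitem{cchw}
Z.~Cao, X.~Chen, X.~Hu, and C.~Wang.
Pricing in social networks with negative externalities.
arXiv:1410.7263, 2014.
Journal version: Approximation algorithms for pricing with negative network externalities, \emph{Journal of Combinatorial Optimization}, doi:10.1007/s10878-015-9988-1.

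\bibitem{greenlaw}
R.~Greenlaw.
Ordered vertex removal and subgraph problems.
\emph{Journal of Computer and System Sciences}, 39, 1989.

\bibitem{hms}
J.~Hartline, V.~Mirrokni, and M.~Sundararajan.
Optimal marketing strategies over social networks.
In \emph{Proceedings of WWW}, 2008.

\bibitem{jl}
Y.~Jin and Y.~Li.
Coarse price discrimination.
arXiv:2611.29933, 2026.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, Plenum, 1972.

\end{thebibliography}

\end{document}
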